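# A SHORT PATHWISE PROOF OF THE EXPECTED AND ALMOST SURE ITERATION COMPLEXITY OF ASTRO-DF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the iteration complexity theorem of Ha, Shashaani, and Tran-Dinh for ASTRO-DF, a derivative-free trust-region method with adaptive sampling. One pathwise inequality shows that the running minima of the squared gradient norm have an integrable sum. The expected and almost sure $\mathcal O(\epsilon^{-2})$ bounds then follow together, and both improve to $o(\epsilon^{-2})$. In particular, the almost sure limit that the original statement gives as positive is zero. The proof needs no drift condition, renewal-reward argument, or Robbins–Siegmund theorem.

## 1 INTRODUCTION

We study the stochastic optimization problem

$$\min_{\boldsymbol x\in\mathbb R^d}\ f(\boldsymbol x):=\mathbb E[F(\boldsymbol x,\xi)],\tag{1}$$

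where $f$ is smooth, $f^*:=\inf f>-\infty$, and a simulation supplies replications of $F(\boldsymbol x,\xi)$ but no derivatives. The iteration complexity of a method with iterates $\boldsymbol X_k$ is measured by $T_\epsilon:=\min\{k\ge0:\|\nabla f(\boldsymbol X_k)\|\le\epsilon\}$.

Trust-region methods for (1) include STORM (Chen et al. 2018) and ASTRO-DF (Shashaani et al. 2018). Ha, Shashaani, and Tran-Dinh (2021), henceforth HST, equip ASTRO-DF with a coordinate design and a diagonal Hessian. Their main result, Theorem 9, states that (i) $\mathbb E[T_\epsilon]=\mathcal O(\epsilon^{-2})$, and (ii) $\epsilon^2T_\epsilon$ converges almost surely to a constant $c'>0$. They summarize (ii) as almost sure $\mathcal O(\epsilon^{-2})$ complexity. Their argument combines an estimation-error theorem whose proof is deferred to another manuscript, a drift inequality, the renewal-reward bound of Blanchet et al. (2019), and the theorem of Robbins and Siegmund (1971).

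Later proofs treat variants of the algorithm and follow two routes. The pathwise route waits until all estimates are accurate and then argues deterministically (Ha and Shashaani 2023; Ha et al. 2024). The closest work to ours is Shashaani et al. (2026), who also show that the waiting time has finite moments. Their complexity bound holds below a random threshold on $\epsilon$, and they note that it gives no bound in expectation. On the supermartingale route, Dzahini et al. (2026) obtain both bounds without renewal theory. They use a drift argument for the squared radii, a count of favorable iterations for the expected bound, and a further martingale argument along dyadic tolerances for the almost sure bound. The two 2026 papers also cover common random numbers, random subspaces, and sample complexity, which we do not consider.

We show that the pathwise route alone gives both parts. After the last inaccurate iteration, the radius recovers at a geometric rate, and the objective can have risen only quadratically in the index of that iteration. These two observations remove the random threshold and give

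$$\mathbb E\Big[\sum_{k\ge0}\ \min_{i\le k}\|\nabla f(\boldsymbol X_i)\|^2\Big]<\infty,$$

from which (i) and the almost sure rate follow in one line. We keep the contraction loop of HST and put no floor under the sample variance. The only probability inequality we import is Ville's, applied to iid sums.

Part (ii) needs a correction: **the limit exists, but it is $c'=0$.** This implies the almost sure rate that HST announce and rules out $c'>0$. The same improvement from $\mathcal O$ to $o$ is known for deterministic methods (Gratton et al. 2024), and summability is used similarly for stochastic gradient methods by Liu and Yuan (2022).

### 1.1 ASTRO-DF Algorithm

Let $\lambda_k\ge2$ be deterministic with $\lambda_k/\log k\to\infty$. This growth condition is weaker than that of HST. In iteration $k$, an *estimate* $\bar F(\boldsymbol y)$ with radius $\delta$ and constant $\kappa$ is the mean of $N$ new replications at $\boldsymbol y$, where

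$$N=\min\Big\{n\ge\lambda_k:\ \frac{\hat\sigma_n}{\sqrt n}\le\frac{\kappa\delta^2}{\sqrt{\lambda_k}}\Big\}\tag{2}$$

and $\hat\sigma_n^2$ is the unbiased sample variance of the first $n$ replications.

**Algorithm 1** Choose $\boldsymbol X_0=\boldsymbol x_0$, $0<\Delta_0<\Delta_{\max}$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $0<w<1$, $0<\beta<\mu$, and $\kappa_{\rm ias},\kappa_{\rm oas}>0$. For $k=0,1,\dots$:

1. *Contraction loop.* For $\delta=\Delta_k,w\Delta_k,w^2\Delta_k,\dots$, run a *pass*: estimate $f$ at the $2d$ points $\boldsymbol X_k\pm\delta\boldsymbol e_i$ with radius $\delta$ and constant $\kappa_{\rm ias}$, and form $\boldsymbol G$ with entries
$$G_i=\frac{\bar F(\boldsymbol X_k+\delta\boldsymbol e_i)-\bar F(\boldsymbol X_k-\delta\boldsymbol e_i)}{2\delta}.$$
Exit once $\delta\le\mu\|\boldsymbol G\|$, and call the final values $\delta_k$ and $\boldsymbol G_k$.

2. *Model.* Obtain $\bar F(\boldsymbol X_k)$ with radius $\delta_k$ and constant $\kappa_{\rm ias}$. With a model Hessian $\mathcal D_k$, set
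$$M_k(\boldsymbol X_k+\boldsymbol s)=\bar F(\boldsymbol X_k)+\boldsymbol G_k^\intercal\boldsymbol s+\tfrac12\boldsymbol s^\intercal\mathcal D_k\boldsymbol s,\qquad\check\Delta_k=\min\{\Delta_k,\max\{\beta\|\boldsymbol G_k\|,\delta_k\}\}.$$

3. *Subproblem.* Choose a step with $\|\boldsymbol S_k\|\le\check\Delta_k$, and let $Q_k=M_k(\boldsymbol X_k)-M_k(\boldsymbol X_k+\boldsymbol S_k)$. Obtain $\bar F(\boldsymbol X_k+\boldsymbol S_k)$ with radius $\check\Delta_k$ and constant $\kappa_{\rm oas}$.

4. *Update.* With $\hat\rho_k=(\bar F(\boldsymbol X_k)-\bar F(\boldsymbol X_k+\boldsymbol S_k))/Q_k$, set
$$(\boldsymbol X_{k+1},\Delta_{k+1})=\begin{cases}(\boldsymbol X_k+\boldsymbol S_k,\ \min\{\gamma_2\check\Delta_k,\Delta_{\max}\})&\text{if }\hat\rho_k\ge\eta_2,\\(\boldsymbol X_k+\boldsymbol S_k,\ \check\Delta_k)&\text{if }\eta_1\le\hat\rho_k<\eta_2,\\(\boldsymbol X_k,\ \gamma_1\check\Delta_k)&\text{otherwise.}\end{cases}$$

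The vector $\boldsymbol G$ is the gradient at $\boldsymbol X_k$ of HST's interpolation model. Their listing estimates $f(\boldsymbol X_k)$ in every pass, but the exit test ignores these estimates and only the last is kept. Drawing just that one, in Step 2, does not change the law of the iterates.

We have made two points of their listing precise. The thresholds lie in $(0,1)$, as in their experiments, and the minimum in (2) is over $n\ge\lambda_k$, as in Ha and Shashaani (2023). Section 4 shows that the theorem fails if either convention is simply dropped.

### 1.2 Notations and Assumptions

Norms are Euclidean, and $\boldsymbol e_i$ is the $i$-th coordinate vector. We write

$$R_k:=\min_{i\le k}\|\nabla f(\boldsymbol X_i)\|.$$

If an iterate is exactly stationary, we halt the run and set all later $R_k$ to zero. This changes no $T_\epsilon$. Statements about iteration $k$ refer to iterations that are executed, that is, to those with $R_k>0$.

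**Assumption 1** The gradient $\nabla f$ is $\kappa_{Lg}$-Lipschitz on an open set containing every trust region $\{\boldsymbol x:\|\boldsymbol x-\boldsymbol X_k\|\le\Delta_k\}$.

**Assumption 2** There are constants $\kappa_{\mathcal D}>0$ and $\kappa_{fcd}\in(0,1]$ such that, for all $k$,

$$\|\mathcal D_k\|\le\kappa_{\mathcal D},\qquad Q_k\ge\frac{\kappa_{fcd}}2\|\boldsymbol G_k\|\min\Big\{\frac{\|\boldsymbol G_k\|}{\kappa_{\mathcal D}},\check\Delta_k\Big\}.$$

Assumption 2 combines HST's Cauchy decrease condition with their uniform Hessian bound, which they introduce in their Theorems 1 and 2 and use to prove their drift inequality. We need no other property of $\mathcal D_k$, so the bound may be enforced by clipping the interpolated diagonal.

## 2 EFFECTS OF ACCURATE ESTIMATES ON THE TRUST-REGION RADIUS

This section is deterministic and uses standard trust-region estimates (Conn et al. 2009). Assumptions 1 and 2 are in force throughout.

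### 2.1 Model Quality

Let $A\ge1$ be a constant, to be fixed in Section 3, and put

$$a=\frac{\kappa_{fcd}}2\min\Big\{1,\frac1{\mu\kappa_{\mathcal D}}\Big\},\quad\alpha=\frac{\eta_1a}{3\mu},\quad\kappa_{eg}=\sqrt d\Big(\frac{\kappa_{Lg}}2+A\Big),\quad\kappa_{ef}=\kappa_{eg}+\frac{\kappa_{Lg}+\kappa_{\mathcal D}}2+2\alpha.$$

Choose $\theta>0$ so small that

$$\theta R_0\le\Delta_0,\qquad\frac1\theta-\kappa_{eg}\ge\max\Big\{\frac1\mu,\ \frac{\kappa_{ef}}{a(1-\eta_2)}\Big\}.\tag{3}$$

**Definition 1** (good iterations) A pass of iteration $k$ with radius $\delta$ is *small* if $\delta\le\theta R_k$. It is *accurate* if each of its $2d$ estimates has absolute error at most $A\delta^2$. Let $V_k$ count the passes that are small and inaccurate. Iteration $k$ is *good* if $V_k=0$ and both estimates in the numerator of $\hat\rho_k$ have absolute error at most $\alpha\check\Delta_k^2$. Otherwise it is *bad*.

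The definition asks nothing of passes that are not small, so we never need a bound on their number.

By Assumption 1, $|f(\boldsymbol X_k+\delta\boldsymbol e_i)-f(\boldsymbol X_k-\delta\boldsymbol e_i)-2\delta\,\partial_if(\boldsymbol X_k)|\le\kappa_{Lg}\delta^2$. A small accurate pass therefore satisfies

$$\|\boldsymbol G-\nabla f(\boldsymbol X_k)\|\le\kappa_{eg}\delta,\qquad\|\boldsymbol G\|\ge(1/\theta-\kappa_{eg})\delta\ge\delta/\mu.\tag{4}$$

In particular, *a small accurate pass ends the loop*. In every iteration, the exit test and $\beta<\mu$ give $\delta_k\le\check\Delta_k\le\mu\|\boldsymbol G_k\|$, so Assumption 2 yields

$$Q_k\ge a\|\boldsymbol G_k\|\check\Delta_k\ge a\check\Delta_k^2/\mu.\tag{5}$$

### 2.2 Radius Updates

**Theorem 1** Every iteration satisfies

$$\Delta_{k+1}\ge\gamma_1w^{V_k}\min\{\Delta_k,\ w\theta R_k\}.\tag{6}$$

Every good iteration also satisfies

$$\Delta_{k+1}\ge\min\{\gamma_2\Delta_k,\ \gamma_1w\theta R_k\},\tag{7}$$

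$$\Delta_{k+1}^2\le\gamma_1^2\Delta_k^2+\frac{\gamma_2^2}\alpha\big(f(\boldsymbol X_k)-f(\boldsymbol X_{k+1})\big).\tag{8}$$

*Proof.* The first small radius in the sequence $\Delta_k,w\Delta_k,\dots$ is at least $\min\{\Delta_k,w\theta R_k\}$. By (4), the loop contracts at most $V_k$ times beyond it. Since $\Delta_{k+1}\ge\gamma_1\check\Delta_k\ge\gamma_1\delta_k$, we get (6).

Let iteration $k$ be good. If $\Delta_k>\theta R_k$, then (7) follows from (6). Otherwise the first pass is small and hence accurate, so (4) applies to it and $\delta_k=\check\Delta_k=\Delta_k$. Expanding $f$ to first order at $\boldsymbol X_k$ gives

$$|\hat\rho_k-1|\,Q_k=\big|\bar F(\boldsymbol X_k)-\bar F(\boldsymbol X_k+\boldsymbol S_k)+\boldsymbol G_k^\intercal\boldsymbol S_k+\tfrac12\boldsymbol S_k^\intercal\mathcal D_k\boldsymbol S_k\big|\le\kappa_{ef}\Delta_k^2.$$

By (3)–(5), $Q_k\ge\kappa_{ef}\Delta_k^2/(1-\eta_2)$. Hence $\hat\rho_k\ge\eta_2$ and $\Delta_{k+1}=\min\{\gamma_2\Delta_k,\Delta_{\max}\}$. This gives (7), because $\Delta_{\max}\ge\theta R_k$.

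If the step is rejected, (8) follows from $\Delta_{k+1}\le\gamma_1\Delta_k$. If it is accepted, (5) gives

$$f(\boldsymbol X_k)-f(\boldsymbol X_{k+1})\ge\eta_1Q_k-2\alpha\check\Delta_k^2\ge\alpha\check\Delta_k^2\ge\alpha\Delta_{k+1}^2/\gamma_2^2.\qquad\square$$

## 3 ADAPTIVE SAMPLING AND COMPLEXITY ANALYSIS

We now show that bad iterations are rare. We use HST's noise assumption, with the conditioning made explicit: each estimate uses new replications.

**Assumption 3** There are constants $\sigma\ge0$ and $K>0$ with the following property. Given everything observed before an estimate at $\boldsymbol y$ is begun, its errors $E_j=F(\boldsymbol y,\xi_j)-f(\boldsymbol y)$ are iid with mean zero and variance $\sigma^2$, and $\mathbb E[e^{tE_j}]\le e^{t^2K^2}$ for $|t|\le1/K$.

The inequality of Ville (1939) states that a nonnegative supermartingale with $W_0=1$ satisfies $\Pr\{\sup_nW_n\ge x\}\le1/x$ for $x>0$. If $Z_1,Z_2,\dots$ are iid with $\mathbb E[e^{Z_1}]\le e^{-b}$ and $b,\ell\ge0$, the choice $W_n=e^{Z_1+\dots+Z_n+bn}$ gives

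$$\Pr\{Z_1+\dots+Z_n\ge0\text{ for some }n\ge\ell\}\le e^{-b\ell}.\tag{9}$$

Dzahini et al. (2026) also use Ville's inequality to handle an adaptive sample size. We apply it twice, first to the sample variance through the pairing device of Hoeffding (1963), and then to the sample mean.

**Theorem 2** Let Assumption 3 hold. There is $c>0$, depending only on $\sigma,K,\kappa_{\rm ias},\kappa_{\rm oas},\Delta_{\max}$, such that every estimate of iteration $k$ with radius $\delta\le\Delta_{\max}$ satisfies, given the past,

$$\Pr\{|\bar F(\boldsymbol y)-f(\boldsymbol y)|>t\delta^2\}\le e^{-c\lambda_k}+2e^{-c\lambda_k\min\{t,t^2\}}\qquad\text{for all }t>0.$$

*Proof.* The case $\sigma=0$ is trivial, so let $\sigma>0$. Since $\hat\sigma_n\to\sigma$, the sample size $N$ is finite almost surely.

Put $Y_i=(E_{2i}-E_{2i-1})^2/2$. Then $\mathbb E[Y_i]=\sigma^2$, and $x^4\le24\cosh x$ gives $\mathbb E[Y_i^2]\le4\mathbb E[E_1^4]\le96eK^4=:v$. As $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb E[e^{-sY_i}]\le e^{-s\sigma^2+s^2v/2}$ for $s\ge0$. Apply (9) with

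$$Z_i=\frac{\sigma^2}{2v}\Big(\frac{\sigma^2}2-Y_i\Big),\qquad b=\frac{\sigma^4}{8v},\qquad\ell=\frac{\lambda_k}4.$$

Every $n\ge\lambda_k\ge2$ has $\lfloor n/2\rfloor\ge(n-1)/2\ge\lambda_k/4$. So, outside an event of probability at most $e^{-\sigma^4\lambda_k/(32v)}$,

$$(n-1)\hat\sigma_n^2\ge\sum_{i\le n/2}Y_i\ge\frac{(n-1)\sigma^2}4\qquad\text{for all }n\ge\lambda_k.$$

The first inequality holds because $(x-z)^2+(y-z)^2\ge(x-y)^2/2$. Outside that event, (2) forces $N\ge n_0:=\sigma^2\lambda_k/(4\kappa^2\delta^4)$.

Next let $u=\min\{t/(2K^2),\,1/(K\Delta_{\max}^2)\}$. For either sign, Assumption 3 shows that $Z_i=u\delta^2(\pm E_i-t\delta^2)$ satisfies $\mathbb E[e^{Z_i}]\le e^{-ut\delta^4/2}$. By (9),

$$\Pr\{|E_1+\dots+E_n|>nt\delta^2\text{ for some }n\ge n_0\}\le2e^{-ut\sigma^2\lambda_k/(8\kappa^2)}.$$

Since $ut$ is at least a constant multiple of $\min\{t,t^2\}$, adding the two probabilities proves the claim. $\square$

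Now fix $A\ge1$ so large that $q:=e^{-2c}+2e^{-2cA}<1$. Define

$$L:=\sup\{k+1:\text{iteration }k\text{ is bad}\},\qquad V:=\sum_kV_k,$$

with $L=0$ if no iteration is bad.

**Theorem 3** Let Assumptions 1–3 hold. Then almost surely every contraction loop ends, and $\mathbb E[L^2+V]<\infty$.

*Proof.* Apply Theorem 2 with $t=A$ to the $2d$ estimates of a pass in turn. Given the past, the pass is inaccurate with probability at most

$$p_k:=\min\{1-(1-q)^{2d},\ 6de^{-c\lambda_k}\}.$$

Whether a pass is small is determined before it begins, and a small accurate pass ends the loop. Hence $\Pr\{V_k\ge n\}\le p_k^n$. Since $R_k>0$, only finitely many passes are not small, so the loop ends almost surely.

Theorem 2 with $t=\alpha$, together with $\delta_k\le\check\Delta_k$, gives

$$\Pr\{k\text{ is bad}\}\le p_k+6e^{-c\lambda_k\min\{1,\alpha^2\}}.$$

Both terms decay faster than every power of $k$, because $\lambda_k/\log k\to\infty$. Therefore

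$$\mathbb E[V]\le\sum_k\frac{p_k}{1-p_k}<\infty,\qquad\mathbb E[L^2]\le\sum_k(k+1)^2\Pr\{k\text{ is bad}\}<\infty.\qquad\square$$

We can now prove the complexity theorem.

**Theorem 4** Let Assumptions 1–3 hold. Then $\Lambda:=\sum_{k\ge0}R_k^2$ has finite mean, and:

(i) $\mathbb E[T_\epsilon]\le\mathbb E[\Lambda]\,\epsilon^{-2}$ for every $\epsilon>0$, and $\lim_{\epsilon\to0}\epsilon^2\,\mathbb E[T_\epsilon]=0$.

(ii) Almost surely, $T_\epsilon\le\Lambda\epsilon^{-2}<\infty$ for every $\epsilon>0$, and $\lim_{\epsilon\to0}\epsilon^2T_\epsilon=0$.

*Proof.* Fix a path on which $L$ and $V$ are finite. Only indices with $R_k>0$ contribute to $\Lambda$, and we restrict attention to them.

*The radius recovers.* Let $U_k=\Delta_k/(\theta R_k)$, so $U_0\ge1$. Since $R_k$ is nonincreasing, (6) gives $U_{k+1}\ge\gamma_1w^{V_k}\min\{U_k,w\}$ for all $k$, and (7) gives $U_{k+1}\ge\min\{\gamma_2U_k,\gamma_1w\}$ for $k\ge L$. By induction,

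$$U_k\ge\min\{\gamma_2^{k-L}\gamma_1^Lw^{1+V},\ \gamma_1w\}\qquad(k\ge L).$$

Hence $\Delta_k\ge\gamma_1w\theta R_k$ for all

$$k\ge B:=L+\Big\lceil\frac{L\log(1/\gamma_1)+V\log(1/w)}{\log\gamma_2}\Big\rceil.$$

*The squared radii are summable.* Summing (8) over $L\le k<n$ gives, for every $n\ge L$,

$$(1-\gamma_1^2)\sum_{k=L}^n\Delta_k^2\le\Delta_{\max}^2+\frac{\gamma_2^2}\alpha\big(f(\boldsymbol X_L)-f^*\big).$$

The polygonal path through $\boldsymbol X_0,\dots,\boldsymbol X_L$ has length at most $L\Delta_{\max}$. At arc length $s$ along it, the gradient norm is at most $R_0+\kappa_{Lg}s$. Thus

$$f(\boldsymbol X_L)\le f(\boldsymbol x_0)+R_0L\Delta_{\max}+\tfrac12\kappa_{Lg}L^2\Delta_{\max}^2.$$

*Both bounds follow.* Combining these estimates, there is a deterministic constant $C$ such that

$$\Lambda\le BR_0^2+(\gamma_1w\theta)^{-2}\sum_{k\ge L}\Delta_k^2\le C(1+L^2+V).\tag{10}$$

So $\mathbb E[\Lambda]<\infty$ by Theorem 3. Finally, $T_\epsilon$ is the number of indices with $R_k>\epsilon$, which gives

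$$\epsilon^2T_\epsilon\le\sum_{k\ge0}\min\{\epsilon^2,R_k^2\}\le\Lambda.$$

This proves both bounds. By dominated convergence, the middle sum tends to zero as $\epsilon\to0$, almost surely and in mean. $\square$

## 4 EXAMPLES ON THE ALGORITHM'S CONVENTIONS

The following examples explain the two conventions of Section 1.1. They play no part in the proof.

**Example 1** (the thresholds) HST's listing allows $\eta_1=0$, although the objective decrease in their drift argument is proportional to $\eta_1$. Take $\eta_1=0$, $d=1$, no noise, $x_0=1$, $\Delta_0=4$, $\mu=1$, and exact subproblem solutions. Let $f$ be smooth, even, and compactly supported, with $f(1)=f(3)=4$, $f(5)=36$, and $f'(1)\ne0$.

Interpolation gives $G_0=4$ and $\mathcal D_0=2$. The step to $-1$ has $\hat\rho_0=0$, so it is accepted and the radius stays at $4$. By symmetry the iterates alternate between $1$ and $-1$, and $T_\epsilon=\infty$ for $\epsilon<|f'(1)|$.

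The listing also gives no upper limit for the thresholds. With $\eta_1>1$, $f(x)=x^2$, and no noise, every step has $\hat\rho_k=1$ and is rejected. We use the customary limit $\eta_2<1$ to make small radii expand, which HST's appeal to Blanchet et al. (2019) also requires. Part (ii) holds even when $0<\eta_1<1\le\eta_2$. Indeed, replacing $\eta_2$ by $\eta_1$ in (3) gives (7) without the factor $\gamma_2$, so $\inf_kU_k>0$ and $\Lambda<\infty$ almost surely.

**Example 2** (the sampling rule) HST print their rule as $N=\max\{\lambda_k,\min\{n:\dots\}\}$. Suppose that the inner minimum ranged over all $n\ge2$. Take $f(x)=\sin x$, independent equiprobable errors $\pm1$, clipped Hessians, and

$$x_0=0,\qquad\Delta_0=1/4,\qquad\lambda_k=k+2,\qquad\gamma_2=2,\qquad\gamma_1=2^{-127}.$$

Consider two estimates in iteration $k$. With probability $1/16$, the first begins with errors $-1,-1$ and the second with $+1,+1$, and then both use $N=\lambda_k$. The remaining errors are symmetric. So with probability at least $1/32$, these openings occur and the second estimation error exceeds the first by at least $4/\lambda_k$.

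Applied to the two design points, this shows that each loop ends almost surely. Applied to the incumbent and the candidate, it gives independent events $H_k$, each of probability at least $1/32$, on which the step is rejected whenever $\Delta_k<4/\lambda_k$.

By the strong law and independence, there is positive probability that, for every $k$, at least $k/64$ of $H_0,\dots,H_{k-1}$ occur. On that event, induction gives $\Delta_k\le2^k2^{-128k/64}\Delta_0=2^{-k}/4$. Then $|X_k|\le1/2$ for all $k$, so $T_{1/2}=\infty$.

## 5 CONCLUSION

The expected and almost sure iteration complexities of ASTRO-DF both follow from the pathwise inequality (10). Probability is needed only to show that $L^2+V$ is integrable, which a tail bound for a single estimate provides. The argument covers the contraction loop, arbitrary contraction and expansion factors, and minimum sample sizes as small as two. It sharpens both rates to $o(\epsilon^{-2})$ and corrects the limit in HST's Theorem 9(ii) to zero. We have not addressed oracle complexity, or replications shared between estimates.
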